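# Exact oscillations of empirical distribution functions without conditional densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find the exact almost sure size of the oscillation modulus of the empirical distribution function for stationary processes with a bounded marginal density and geometrically decaying dependence. The bandwidths satisfy $b_n\downarrow0$, $nb_n\uparrow\infty$ and $nb_n/\log^3n\to\infty$. Under an additional uniform mixing condition on intervals, decay of order $m^{-9}$ and $nb_n/\log n\to\infty$ suffice. No conditional or joint density is assumed, so deterministic dynamics and discrete innovations are allowed. In this class Stute's constant is only a lower bound, and it is replaced by a multifractal expression in the local long-run variances. The classical value persists for full-branch expanding maps and for first-order autoregressions in the class. We also give causal processes for which the constant involves a fractal dimension, the limit does not exist, or the order of magnitude differs from that under independence.

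## 1. Introduction

Let $(\varepsilon_i)_{i\in\mathbb Z}$ be a stationary sequence, let $g$ be a measurable real function, and put

$$X_k=g(\ldots,\varepsilon_{k-1},\varepsilon_k,\varepsilon_{k+1},\ldots).\tag{1.1}$$

The main example is a causal process, where the $\varepsilon_i$ are independent and identically distributed (iid) and $g$ ignores future innovations [18]. Markov chains and orbits of expanding maps also have this form. We always assume that $X_0$ has distribution function $F$ and a bounded density $f$. With $F_n(x)=n^{-1}\sum_{i=1}^n\mathbf 1_{X_i\le x}$ and $G_n=\sqrt n(F_n-F)$, the oscillation modulus is

$$\Delta_n(b)=\sup_{|x-y|\le b}|G_n(x)-G_n(y)|.\tag{1.2}$$

We consider bandwidths such that, from some index on,

$$b_n\downarrow0\quad\text{and}\quad nb_n\uparrow\infty.\tag{1.3}$$

For iid uniform variables Stute [15] proved that

$$D_n:=\frac{\Delta_n^2(b_n)}{2b_n\log b_n^{-1}}\tag{1.4}$$

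tends to one almost surely, provided that $\log n=o(nb_n)$ and

$$\log\log n=o(\log b_n^{-1}).\tag{1.5}$$

Wu [19] bounded $\Delta_n(b_n)$ for short-range dependent causal processes with bounded, smooth conditional densities. For polynomially small bandwidths his bound has Stute's order. He asked whether an almost sure limit exists under dependence.

Conditional densities also underlie the weighted moduli in [17], the Bahadur–Kiefer rates in [11] and the extreme value limits for kernel estimates in [12]. A bounded conditional density makes quick returns to a small interval unlikely, so it removes the effect by which short-range dependence can change the local oscillations. It also excludes deterministic dynamics, discrete innovations and Metropolis samplers. Strong approximations such as [1, 6] need no conditional density, but their errors exceed $\sqrt{b_n}$ once $b_n$ falls below a small negative power of $n$.

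We determine $\Delta_n(b_n)$ to first order without conditional densities, assuming sufficiently fast decay of dependence. The answer is a competition between the long-run variance of a small interval and the number of intervals having that variance. A null set on which the observations cluster can determine the modulus.

Section 2 states the results and Section 3 proves them. In Section 4 we compare them with the independent case and list some remaining questions.

## 2. Main results

For an interval $I=(x,y]$, let $|I|$ be its length and $F(I)=\mathbb P(X_0\in I)$ its *mass*. Let $\beta(m)$ be the total variation distance between the joint law of $(\varepsilon_i)_{i\le0}$ and $(\varepsilon_i)_{i\ge m}$ and the product of their laws. As in the theory of functionals of mixing sequences [3], we measure dependence by a nonincreasing sequence $\theta_m$ such that

$$\beta(m)\le\theta_m,\qquad \mathbb P(|X_0-X_{0,m}|>\theta_m)\le\theta_m\tag{2.1}$$

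for some function $X_{0,m}$ of $\varepsilon_{-m},\ldots,\varepsilon_m$. Its shifts are denoted by $X_{k,m}$. We also use a version of the coefficient of Dedecker and Prieur [7],

$$\phi_k=\sup_I\|\mathbb P(X_k\in I\mid X_i,\ i\le0)-F(I)\|_\infty ,$$

where the supremum is over intervals only. Either of the following conditions will suffice.

**(G)** $\theta_m=O(\rho^m)$ for some $\rho<1$, and $\log^3n=o(nb_n)$.

**(P)** $\theta_m=O(m^{-9})$, $\sum_k\phi_k<\infty$ for the process or for its time reversal, and $\log n=o(nb_n)$.

Geometrically ergodic Markov chains have geometric $\theta_m$. So do causal processes with the geometric moment contraction property, such as contracting iterated random functions [20].

Define the long-run variance of an interval and its ordered values by

$$\sigma^2(I)=\sum_{k\in\mathbb Z}\operatorname{cov}(\mathbf 1_{X_0\in I},\mathbf 1_{X_k\in I}),\qquad v_j(b)=\sup\min_{i\le j}\sigma^2(I_i),$$

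the supremum being over disjoint intervals $I_1,\ldots,I_j$ of length at most $b$. For $z\ge0$ let

$$\lambda^2(b,z)=2\sup_{j\ge1}v_j(b)(\log j+z).\tag{2.2}$$

**Theorem 2.1.** *Let $f$ be bounded, and assume (1.3) and either (G) or (P). Put $\underline\lambda_n=\lambda(b_n,0)$ and $\overline\lambda_n=\lambda(b_n,\log\log n)$. Then, almost surely,*

$$\limsup_{n\to\infty}\frac{\Delta_n(b_n)}{\overline\lambda_n}=1,\qquad \liminf_{n\to\infty}\frac{\Delta_n(b_n)-\underline\lambda_n}{\overline\lambda_n}=0.\tag{2.3}$$

*The second ratio tends to zero in probability. In particular, $\Delta_n(b_n)/\overline\lambda_n\to1$ almost surely if and only if $\underline\lambda_n/\overline\lambda_n\to1$.*

The counts in distinct intervals can be strongly correlated, as they are for an interval and its image under an expanding map. These correlations do not appear in (2.2).

To relate the theorem to (1.4), let $N(b,s)$ be the largest number of disjoint intervals with $|I|\le b$ and $\sigma^2(I)\ge sb$. Then

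$$\kappa(b):=\frac{\lambda^2(b,0)}{2b\log b^{-1}}=\sup_{s>0}\ s\,\frac{\log^+N(b,s)}{\log b^{-1}}.\tag{2.4}$$

The last fraction is the box dimension, at scale $b$, of the set where the local variance is at least $s$.

Let $\tau(x)=\sum_{k\in\mathbb Z}\mathbb P(X_k=X_0\mid X_0=x)$, which equals one when there are no ties. We say that *clusters are short* if, for some summable sequence $(q_k)$,

$$\mathbb P(X_0\in I,X_k\in I)\le Cb(b+q_k)\qquad(|I|\le b,\ k\ge1).\tag{2.5}$$

This is automatic under (P).

**Theorem 2.2.** *Assume the hypotheses of Theorem 2.1 and (1.5). The following hold almost surely.*

*(i) $\liminf D_n\ge\|f\tau\|_\infty\ge\|f\|_\infty$, and $D_n=O(\log b_n^{-1})$.*

*(ii) Under (2.5), $D_n-\kappa(b_n)\to0$.*

*(iii) Assume (2.5), and suppose that for each $k\ge1$, as $b\to0$, either*

$$\mathbb P(0<|X_k-X_0|\le b)\le b^{1-o(1)}\quad\text{or}\quad\sup_{|I|\le b}\mathbb P(X_0\in I,X_k\in I,X_k\ne X_0)=o(b).\tag{2.6}$$

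*Then $D_n\to\|f\tau\|_\infty$.*

By (i), independence gives asymptotically the smallest oscillations among these processes with a given marginal law.

As an example of (iii), take a uniformly ergodic chain that stays at $x$ with probability $1-a(x)$ and otherwise moves according to a bounded density. Then $\tau=(2-a)/a$. This factor is known from pointwise density estimation for Metropolis samplers [14]. In the next cases the classical constant survives.

**Corollary 2.3.** *Assume (1.3) and (1.5). Then $D_n\to\|f\|_\infty$ almost surely in each of the following cases.*

*(a) $X_k=T^kX_0$, where $T:[0,1]\to[0,1]$ has finitely many $C^2$ branches, each onto, $\inf|T'|>1$, and $X_0$ has the invariant density. Here we require $\log n=o(nb_n)$.*

*(b) $X_k=\sum_{i\ge0}a_i\varepsilon_{k-i}$ has a bounded density, the $a_i$ decay geometrically, and the $\varepsilon_i$ are iid with a finite moment of some positive order. Moreover, either $\varepsilon_0$ has no atoms or $a_i=a^i$. Here we require $\log^3n=o(nb_n)$, or only $\log n=o(nb_n)$ if $\varepsilon_0$ is bounded.*

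*Outside the range (1.5), let $X_k=a^kX_0 \bmod 1$, where $X_0$ is uniform and $a\ge2$ is an integer, and let $b_n=(\log n)^{-c}$, $c>0$. Then, almost surely,*

$$\liminf_{n\to\infty}\frac{\Delta_n^2(b_n)}{2b_n\log\log n}=c,\qquad\limsup_{n\to\infty}\frac{\Delta_n^2(b_n)}{2b_n\log\log n}=\max\Big\{1+c,\frac{a+1}{a-1}\Big\}.\tag{2.7}$$

We now turn to nonclassical behavior. Let $\mathcal K_\varrho\subset[0,1]$ be the Cantor set obtained by repeatedly keeping the two end pieces of relative length $\varrho$. Fix $0<p<1$. The *gap chain* chooses $X_{k+1}$ uniformly on $[0,1]$ with probability $1-p$. With probability $p$ it chooses $X_{k+1}$ uniformly on the gap of $\mathcal K_\varrho$ containing $X_k$. This chain is reversible and uniformly ergodic. It has a transition density, which is unbounded.

**Theorem 2.4.** *Assume (1.3) and (1.5). All processes below are causal, with iid innovations, uniform marginals and geometric $\theta_m$.*

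*(a) For the gap chain with $\varrho=1/3$, if $\log n=o(nb_n)$, then almost surely*

$$D_n\to\max\Big\{1,\ \frac{1+p}{1-p}\cdot\frac{\log2}{\log3}\Big\}.$$

*(b) For the gap chain with $\varrho=1/10$, $p=9/10$ and $b_n=n^{-1/2}$, the sequence $D_n$ almost surely has no limit.*

*(c) For every $s<\infty$ there is an ARMA process $(Y_k)$ with Bernoulli innovations, continuous distribution function $F_Y$ and no ties, such that $X_k=F_Y(Y_k)$ satisfies $\liminf D_n\ge s$ almost surely whenever $\log^3n=o(nb_n)$.*

*(d) There is a process for which $\Delta_n(b_n)$ is almost surely of exact order $\sqrt{b_n}\,\log b_n^{-1}$ whenever $\log^3n=o(nb_n)$.*

Thus both bounds in Theorem 2.2(i) are attained. Geometric decay of dependence alone ensures neither the existence of the limit in Wu's question nor the rate valid under independence.

## 3. Proofs

After a change of scale we may assume $f\le1$, so that $F(I)\le|I|$. We allow unbounded intervals and identify intervals that differ by a set of mass zero. Write

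$$S_k(I)=\sum_{i=1}^k[\mathbf 1_{X_i\in I}-F(I)],\quad \gamma_k(I,J)=\operatorname{cov}(\mathbf 1_{X_0\in I},\mathbf 1_{X_k\in J}),\quad V(I)=\sum_{k\in\mathbb Z}|\gamma_k(I,I)|.$$

Put $\Lambda=\log b^{-1}$, $t=\log\log n$ and $\overline\lambda=\lambda(b,t)$. Estimates involving both $n$ and $b$ hold as $n\to\infty$, uniformly for $b_n/2\le b\le2b_n$. In particular $\Lambda\le\log n$. Note that $\lambda^2(b,az)\le a\lambda^2(b,z)$ for $a\ge1$.

The first lemma says that, at small scales, the long-run covariance is essentially a positive measure.

**Lemma 3.1.** *There is $A\ge1$ such that, with $r=\lceil A\Lambda\rceil$ and*

$$\nu(I,J)=\sum_{|k|\le r}\mathbb P(X_0\in I,X_k\in J),$$

*the following hold as $b\to0$.*

*(i) Uniformly over intervals of mass at most $b$,*

$$\sum_k\big|\gamma_k(I,J)-\mathbf 1_{|k|\le r}\mathbb P(X_0\in I,X_k\in J)\big|=o(b).\tag{3.1}$$

*Hence $\sigma^2(I)$ and $V(I)$ both equal $\nu(I,I)+o(b)$.*

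*(ii) $V(I)\le CF(I)\log(e/F(I))$ for all $I$, and $v_j(b)\le C\min\{b\Lambda,\ j^{-1}\log(ej)\}$.*

*(iii) If $0<s<\|f\tau\|_\infty$, then $N(b,s)\ge c_s/b$ for some $c_s>0$.*

*(iv) For all $z\ge0$, $cb(\Lambda+z)\le\lambda^2(b,z)\le Cb\Lambda(\Lambda+z)$, and the supremum in (2.2) is attained at some $j\le\Lambda^2/b$.*

*(v) For fixed $C_1$, uniformly in $0<u\le2v_1(b)$,*

$$u\log(1+C_1b\Lambda t/u)=o(\overline\lambda^2).\tag{3.2}$$

*Proof.* The indicators of $X_0\in I$ and $X_{0,m}\in I$ differ with probability at most $5\theta_m$. Taking $m=\lfloor|k|/3\rfloor$ gives $|\gamma_k(I,J)|\le C\theta_m$. Under (G), the terms with $|k|>r$ therefore sum to $o(b)$ if $A$ is large. Under (P) the same follows from $|\gamma_k(I,J)|\le b\phi_{|k|}$. The other terms in (3.1) sum to at most $(2r+1)b^2$. This proves (i).

For intervals of small mass, the first bound in (ii) follows from (i) with $b=F(I)$. For the others it follows from $\sum\theta_m<\infty$. The second bound holds because one of any $j$ disjoint intervals has mass at most $1/j$.

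For (iii), choose $k_0$ and $s'>s$ such that

$$h(x)=f(x)\sum_{|k|\le k_0}\mathbb P(X_k=X_0\mid X_0=x)$$

exceeds $s'$ on a set of positive measure. The step function of averages of $h$ over the intervals $(ib,(i+1)b]$ converges to $h$ in $L^1$. So at least $c_s/b$ of these averages exceed $(s+s')/2$. Now use $\nu(I,I)\ge\int_Ih$.

The lower bound in (iv) follows from (iii). By (ii), the terms with $j>\Lambda^2/b$ are at most $Cb(\Lambda+z)/\Lambda$, which is below that bound. The other terms are at most $Cb\Lambda(\Lambda+z)$.

Finally, $\log(1+y)\le2\log t+y/t^2$. The left side of (3.2) is thus at most $2u\log t+C_1b\Lambda/t$. Since $u\le\overline\lambda^2/t$ and $b\Lambda\le C\overline\lambda^2$, (v) follows. □

We next divide time into alternating long and short blocks, of lengths $L$ and $m$. With $A'$ a large constant, set

$$\begin{aligned}
&m=\lceil A'\log n\rceil,\quad L=M=\lceil m(nb/\log^3n)^{1/4}\rceil&&\text{under (G)},\\
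&m=\lceil n^{0.23}\rceil,\quad L=\lceil n^{0.24}\rceil,\quad M=A'(1+Lb)^2&&\text{under (P)}.
\end{aligned}$$

In both cases $\log n=O(m)$, $m=o(L)$, $L=o(n^{1/3})$ and $n^2\theta_{\lfloor m/3\rfloor}=O(n^{-0.07})$. Also

$$y_n:=M^{-1}\sqrt{nb/\log n}\to\infty,\qquad M/\Lambda\le y_n^C.\tag{3.3}$$

Indeed, if $b>n^{-1/2}$, then $y_n\ge n^{0.01}$ and $M\le n$. If $b\le n^{-1/2}$, then $\Lambda\ge\frac12\log n$. In that case $M$ is bounded under (P), while under (G) both $y_n$ and $M/\Lambda$ have order $(nb/\log^3n)^{1/4}$.

Counts increase with time. So, when $F(I)\le b$, $S_k(I)$ is at least its value at the preceding multiple of $L+m$ and at most its value at the next one, up to an error

$$(L+m)b=o(\sqrt{nb}).\tag{3.4}$$

A *dyadic interval* is a set $\{x:(l-1)2^{-i}<F(x)\le l2^{-i}\}$. Those with mass in $(1/(2n),1/n]$ are called *cells*. Let $\hat X_k$ be the cell containing $X_k$.

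**Lemma 3.2.** *(i) Take blocks of indices in $[1,3n]$, separated by gaps of length at least $m$. The joint law of the corresponding blocks of $(\hat X_k)$ is within $O(n^{-0.07})$, in total variation, of the product of their laws.*

*(ii) Let $\ell\le L$ and $F(I)\le b$. Let $Z_1,Z_2,\ldots$ be independent copies of $S_\ell(I)$. Then*

$$\mathbb E|Z_1|^l\le\tfrac12\,l!\,\ell V(I)M^{l-2}\qquad(l=2,3,\ldots),\tag{3.5}$$

*and for $x>0$,*

$$\mathbb P\Big\{\max_{i\le k}|Z_1+\cdots+Z_i|>\sqrt{2k\ell V(I)x}+Mx\Big\}\le2e^{-x}.\tag{3.6}$$

*Proof.* Put $m'=\lfloor m/3\rfloor$. The variables $X_k$ and $X_{k,m'}$ lie in different cells with probability at most $Cn\theta_{m'}$. Replacing every $X_k$ by $X_{k,m'}$ therefore changes the joint law, and also the product law, by at most $Cn^2\theta_{m'}$. The new blocks can be decoupled one at a time, at a cost of $\beta(m')$ each. This proves (i).

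Inequality (3.5) is clear for $l=2$. Under (G) it follows for all $l$ from $|Z_1|\le L$. Under (P), let $Y=\sum_{k\le\ell}\mathbf 1_{X_k\in I}$. Ordering the indices and conditioning successively gives

$$\mathbb EY^l\le l!\,\ell F(I)\Big(1+Lb+\sum_k\phi_k\Big)^{l-1}.$$

Now use $\mathbb E|Z_1|^l\le2^l\mathbb EY^l$, $F(I)\le2V(I)$, and $l-1\le2(l-2)$ for $l\ge3$.

From (3.5),

$$\log\mathbb Ee^{sZ_1}\le\frac{\ell V(I)s^2}{2(1-M|s|)}\qquad(|s|<1/M).\tag{3.7}$$

Doob's inequality then gives (3.6), as in the usual proof of Bernstein's inequality [4, Theorem 2.10]. □

**Lemma 3.3.** *Fix $\eta>0$. For large $n$, all $n'\le n$ and all $1\le z\le3t$,*

$$\mathbb P\Big\{\max_{k\le n'}\sup_{|I|\le b}|S_k(I)|>\sqrt{n'}\,\lambda(b,z)+\eta\sqrt n\,\overline\lambda\Big\}\le C_\eta te^{-z}.$$

*Proof.* We may take $\eta$ small. By (3.4), it suffices to consider complete pairs of blocks, of which we need the first $\lceil n'/(L+m)\rceil$. We treat the long and the short blocks separately.

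Let $n_1$ be the total length of the blocks of one kind. Then $n_1\le n'+L$ for the long blocks and $n_1=o(n)$ for the short ones. Let $T(I)$ be the maximum absolute partial sum of the centered counts of $I$ in these blocks. It suffices to show that, outside an event of probability $C_\eta te^{-z}$,

$$\sup_{|I|\le b}T(I)\le\sqrt{n_1}\,\lambda(b,z)+C\sqrt{\eta n}\,\overline\lambda,\tag{3.8}$$

with $C$ independent of $\eta$.

Sort the intervals of length at most $b$ by variance. The bottom class consists of those with $\sigma^2(I)\le u:=\eta b$. The other classes are given by $u/(1+\eta)<\sigma^2(I)\le u$, where $u=\eta b(1+\eta)^i$, $i\ge1$. By Lemma 3.1(ii), at most $C_\eta t$ classes are nonempty.

Fix a nonempty class. There are $N$ windows, each an interval of mass at most $3b$, such that every member of the class lies in one of them. For the bottom class we can take $N\le1+1/b$. For any other class, take a largest disjoint subfamily and enlarge each of its members by $b$ on both sides. In this case $v_N(b)\ge u/(1+\eta)$.

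Let $\delta$ be the largest power of $1/2$ not exceeding $\eta^2u/\Lambda$. Then $\delta\le b$ and $n\delta\to\infty$. Put

$$x=\log N+2\log(5b/\delta)+z.$$

We have $x=O(\log n)$ by Lemma 3.1(ii). By (3.2), together with Lemma 3.1(iv) for the bottom class,

$$2ux\le\lambda^2(b,z)+C\eta\overline\lambda^2.\tag{3.9}$$

Let $i_1\ge0$ be the least integer with $n\delta2^{-i_1}\le\eta\sqrt{nux}$. Each $I$ in the class is a disjoint union of:

- the union $I_\delta$ of all dyadic intervals of mass $\delta$ contained in $I$;
- at most two dyadic intervals of mass $\delta2^{-i}$, for each $1\le i\le i_1$;
- at most two remainders, each inside a dyadic interval of mass $\delta2^{-i_1}$.

If a remainder $P$ lies in the dyadic interval $J$, then $T(P)\le T(J)+n_1F(J)$. Since $n\delta2^{-i_1}\to\infty$, all the dyadic intervals used are unions of cells.

There are at most $N(5b/\delta)^2$ nonempty choices of $I_\delta$. They satisfy

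$$V(I_\delta)\le\nu(I,I)+o(b)\le(1+o(1))u.$$

At most $N2^i(5b/\delta)$ dyadic intervals of mass $\delta2^{-i}$ meet the windows. By Lemma 3.1(ii), each has $V\le C\eta^2u2^{-i}(1+i)$.

Apply Lemma 3.2 with parameter $x$ to the $I_\delta$, and with parameter $x+2i$ to the dyadic intervals at level $i$, $0\le i\le i_1$. The decoupling error is paid once for the whole union of events, and it is $o(e^{-3t})$. Outside an event of probability $Ce^{-z}$, every $I$ in the class then satisfies

$$T(I)\le\sqrt{2n_1ux}+C\eta\sqrt{nux}+CMx(1+i_1)^2.\tag{3.10}$$

Put $y=M^{-1}\sqrt{nu/x}$, so that $y\ge c_\eta y_n$ and $Mx=\sqrt{nux}/y$. The definition of $i_1$ gives $2^{i_1}\le\max(1,2yM/\Lambda)$. Hence $i_1=O(\log y)$ by (3.3), and the last term in (3.10) is $o(\sqrt{nux})$. Now (3.9) and a union bound over the classes give (3.8). □

For the lower bound we use successive selection, in the spirit of the embedded branching arguments for extremal particles in a branching random walk [2]. It requires only a bivariate central limit theorem.

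**Lemma 3.4.** *Fix $\eta,c_1\in(0,1)$. There is $\eta'\in(0,\eta)$ such that the following holds for large $n$. Suppose that $j$ disjoint intervals of length at most $b$ have $\sigma^2(I)\ge u\ge c_1b$. Let $z\in\{0,t\}$, and suppose that*

$$x:=\log^+\frac{j}{1+(2r+1)bt/u}+z\ \ge\ c_1t.\tag{3.11}$$

*Then, with probability at least $e^{-z}-e^{-2t}$, some interval $J$ of length at most $b$, which is a union of cells, satisfies*

$$S_k(J)\ge(1-\eta)\sqrt{2nux}\qquad\text{for all }n\le k\le(1+\eta')n.$$

*Proof.* By Lemma 3.1(ii), $x=O(\log n)$. The variance $\sigma^2(I)$ is continuous in the endpoints of $I$, by dominated convergence. We may therefore shrink the intervals until each has variance exactly $u$.

Join two intervals $I,I'$ if $\nu(I,I')>u/t$. Since $\sum_{I'}\nu(I,I')\le(2r+1)b$, this graph has degrees at most $(2r+1)bt/u$. So we can select at least $e^{x-z}$ intervals, no two of which are joined.

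Replace each selected interval by the union of the cells it contains. This changes $\nu$ by $O(r/n)=o(b)$. By (3.1), for the resulting intervals,

$$L^{-1}\operatorname{cov}(S_L(J),S_L(J'))=(1+O(r/L))\nu(J,J')+o(b)=u\,(\mathbf 1_{J=J'}+o(1)),\tag{3.12}$$

and $V(J)\le2u$.

Fix a large integer $K$, and let $\zeta$ be the upper $2/K$ quantile of the standard normal law. Since $\zeta\sim\sqrt{2\log K}$, we can arrange that $\zeta-1>(1-\eta/3)\sqrt{2\log K}$. Put

$$R_1=\Big\lfloor\frac{(x-z-\sqrt x)^+}{\log K}\Big\rfloor,\qquad R_2=\Big\lfloor\frac z{\log K}\Big\rfloor,\qquad R=R_1+R_2\sim\frac x{\log K}.$$

Form $R$ consecutive rounds, each of $k'=\lfloor n/(R(L+m))\rfloor$ long blocks. Then $Rk'L\sim n$. By Lemma 3.2(i), we may treat the long blocks as independent.

Let $W_i(J)$ be the centered count of $J$ in round $i$, divided by $\sqrt{k'Lu}$. By (3.3), $M/\sqrt{k'Lu}\to0$. Thus (3.5), (3.12) and Lyapunov's theorem show that $(W_i(J),W_i(J'))$ converges in law to a pair of independent standard normal variables, uniformly over $J\ne J'$. By (3.7), $\mathbb Ee^{-2sW_i(J)}$ stays bounded for each fixed $s$.

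If $R_1\ge1$, start with $K^{R_1}\lfloor e^{\sqrt x}\rfloor\le e^{x-z}$ of the intervals. Otherwise start with one. In each round $i\le R_1$, keep the fraction $1/K$ of the current intervals with the largest values of $W_i$. Let $Q_i$ be the smallest retained value.

Condition on the earlier rounds. There are at least $\lfloor e^{\sqrt x}\rfloor$ current intervals. The fraction of them with $W_i>\zeta$ has mean $2/K+o(1)$ and variance $o(1)$. Therefore $Q_i\le\zeta$ has conditional probability $o(1)$, uniformly.

At least half of the current intervals have $W_i\le Q_i$. So $e^{-2sQ_i}$ is at most twice their average of $e^{-2sW_i}$. By the Cauchy–Schwarz inequality, for each fixed $s>0$ and large $n$,

$$\mathbb E[e^{-s(Q_i-\zeta)}\mid\text{earlier rounds}]\le1+o(1)\le2.$$

Since $R\ge c_1t/(2\log K)$, we can fix $s$ so large that

$$\mathbb P\Big\{\sum_{i\le R_1}(Q_i-\zeta)<-R\Big\}\le2^Re^{-sR}\le e^{-3t}.$$

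Choose one survivor $J$. With conditional probability at least $K^{-R_2}\ge e^{-z}$, it has $W_i(J)>\zeta$ in all the remaining rounds. Hence, with probability at least $e^{-z}-e^{-3t}$, its centered count over all rounds is at least

$$(\zeta-1)R\sqrt{k'Lu}\ge(1-\eta/2)\sqrt{2nux}.$$

Up to time $(1+\eta')n$, the unused long blocks have total length at most $2\eta'n$, and the short blocks have total length $o(n)$. Apply Lemma 3.2 to each of these two families and to the at most $e^x$ starting intervals, with parameter $x+3t\le(1+3/c_1)x$. Outside an event of probability $Ce^{-3t}$, all their partial sums are at most $(C\sqrt{\eta'/c_1}+o(1))\sqrt{nux}$ in absolute value. Taking $\eta'$ small and using (3.4) finishes the proof. □

*Proof of Theorem 2.1.* Fix a small $\eta>0$. Suppose that $z\in\{0,t\}$ and $\lambda(b,z)\ge\eta\overline\lambda$. Take $j\le\Lambda^2/b$ attaining the supremum in (2.2), and put $u=(1-1/t)v_j(b)$. By Lemma 3.1(iv), $u\ge c\eta^2b$. By (3.2), the number $x$ in (3.11) satisfies

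$$2ux=\lambda^2(b,z)+o(\overline\lambda^2).\tag{3.13}$$

As $2ut\le\overline\lambda^2$, this gives $x\ge\eta^2t/2$. So Lemma 3.4 applies, with $c_1$ a constant multiple of $\eta^2$. Let $\eta'$ be the number it provides.

Let $n_k=\lfloor(1+\eta'/2)^k\rfloor$ and $t_k=\log\log n_k=\log k+O(1)$. By (1.3), the bandwidths $b_n$ with $n_k\le n\le n_{k+1}$ lie within a factor of two. By Lemma 3.1(iv), the monotone functions $\lambda(\cdot,0)$ and $\lambda(\cdot,t_k)$ vary over them by a factor $O(\log n_k)$. Split these bandwidths into $O(t_k)$ groups, on each of which both functions vary by at most a factor $1+\eta$.

Apply Lemma 3.3 at $n_{k+1}$ to the largest bandwidth of each group, with $z=(1+\eta)t_k$. The exceptional probabilities total $O(k^{-1-\eta}\log^2k)$. By the Borel–Cantelli lemma,

$$\limsup\Delta_n(b_n)/\overline\lambda_n\le1+C\eta\quad\text{a.s.}\tag{3.14}$$

Next consider the smallest bandwidth $b$ of each group. If $\lambda(b,0)\ge\eta\lambda(b,t_k)$, apply Lemma 3.4 at $n_k$ with $z=0$. Otherwise use $\Delta_n\ge0$. The exceptional probabilities total $O(k^{-2}\log k)$, so (3.13) gives

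$$\liminf(\Delta_n(b_n)-\underline\lambda_n)/\overline\lambda_n\ge-C\eta\quad\text{a.s.}\tag{3.15}$$

We have $\lambda^2(b,\sqrt t)\le\lambda^2(b,0)+\overline\lambda^2/\sqrt t$. Since $\eta$ is arbitrary, Lemma 3.3 with $z=\sqrt t$ and (3.15) prove the convergence in probability. It holds almost surely along a subsequence, which together with (3.15) proves the second part of (2.3).

It remains to bound the upper limit from below. Now let $n_k=B^k$ for a large integer $B$. Let $E_k$ be the event that some interval $J$ of length at most $b_{n_k}$, made of the cells for sample size $n_k-2n_{k-1}$, satisfies

$$S_{n_k}(J)-S_{2n_{k-1}}(J)\ge(1-2\eta)\sqrt{n_k-2n_{k-1}}\ \overline\lambda_{n_k}.$$

By stationarity, (3.13) and Lemma 3.4 with $z=t$, we have $\mathbb P(E_k)\ge c_B/k$.

As in Lemma 3.2(i), $E_k$ differs with probability $O(n_k^{-0.07})$ from an event $E_k'$ determined by the $\varepsilon_i$ within distance $n_k^{1/3}$ of $(2n_{k-1},n_k]$. Hence, for large $k_0$,

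$$\mathbb P(\text{no }E_k',\ k\ge k_0)\le\prod_{k\ge k_0}(1-\mathbb P(E'_k))+\sum_{k\ge k_0}\beta(\lfloor n_{k-1}/2\rfloor).$$

The product is zero, and the sum tends to zero as $k_0\to\infty$. So infinitely many $E_k$ occur almost surely.

By Lemma 3.3 with $z=3t$, almost surely for large $k$,

$$\sup_{|I|\le b_{n_k}}|S_{2n_{k-1}}(I)|\le(\sqrt{6/B}+\eta)\sqrt{n_k}\ \overline\lambda_{n_k}.$$

Let $B\to\infty$ and $\eta\to0$, and combine with (3.14). □

*Proof of Theorem 2.2.* We first note that, for $s,d>0$,

$$N(b,s)\ge b^{-d+o(1)}\text{ as }b\to0\quad\Longrightarrow\quad\liminf D_n\ge sd\ \text{ a.s.}\tag{3.16}$$

To see this, apply Lemma 3.4 at $n_k=\lfloor(1+\eta'/2)^k\rfloor$, with $b=b_{n_{k+1}}$, $u=sb$ and $z=0$. By (1.5), $x\ge(d+o(1))\Lambda\ge t$. The Borel–Cantelli lemma and (1.3) give (3.16) as $\eta\to0$.

The lower bound in (i) follows from (3.16) and Lemma 3.1(iii). The upper bound follows from Theorem 2.1 and Lemma 3.1(iv).

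Under (2.5), Lemma 3.1(i) gives $v_1(b)=O(b)$. Hence $\kappa(b)$ is bounded, and

$$0\le\overline\lambda^2-\lambda^2(b,0)\le2v_1(b)t=o(b\Lambda).$$

So (ii) follows from Theorem 2.1.

For (iii), fix $\eta>0$. By (2.5) and (3.1), there is $k_0$ such that, for small $b$ and $|I|\le b$,

$$\sigma^2(I)\le(\|f\tau\|_\infty+\eta)b+2\sum_{k=1}^{k_0}\mathbb P(X_0\in I,X_k\in I,X_k\ne X_0).$$

Summed over disjoint intervals, the $k$th probability is at most $\mathbb P(0<|X_k-X_0|\le b)$. Under either alternative in (2.6), it therefore exceeds $\eta b/k_0$ for at most $b^{-o(1)}$ of them. Thus

$$N(b,\|f\tau\|_\infty+4\eta)\le b^{-o(1)}.\tag{3.17}$$

Since $v_1(b)=O(b)$ and only $j\le\Lambda^2/b$ matter in (2.2), we get $\limsup\kappa(b)\le\|f\tau\|_\infty$. Now use (i) and (ii). □

*Proof of Corollary 2.3.* In (a), let $\varepsilon_k$ label the branch containing $X_k$. The invariant density is bounded. The law of the labels is a Gibbs measure for a Hölder potential on a full shift, so [5]

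$$|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|\le C\rho^m\mathbb P(E)\mathbb P(E')$$

for past and future events separated by $m$ steps. Cylinders shrink geometrically, so $\theta_m$ is geometric. Approximating an interval from inside and outside by cylinders of depth $\lfloor k/2\rfloor$ shows that the time-reversed $\phi_k$ are geometric. Thus (P) holds.

On each of the finitely many branches of $T^k$, the derivative of $T^kx-x$ is bounded away from zero. Hence $\mathbb P(|X_k-X_0|\le b)=O(b)$. So $\tau=1$ and Theorem 2.2(iii) applies.

In (b) we may assume $a_0\ne0$. Markov's inequality shows that $\theta_m$ is geometric. Write $X_k=P_k+P_k'$, where $P_k=\sum_{i<k}a_i\varepsilon_{k-i}$. The two terms are independent, and $\mathbb P(|P_k'|\le C\rho^k)\ge1/2$ for some $\rho<1$. Since $f$ is bounded,

$$\sup_{|I|\le b}\mathbb P(P_k\in I)\le C(b+\rho^k).$$

As $P_k$ is independent of $(X_0,P_k')$, this proves (2.5).

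If $\varepsilon_0$ has no atoms, the supremum above tends to zero with $b$. This gives $\tau=1$ and the second alternative in (2.6). If $a_i=a^i$, then $X_k-X_0=(a^k-1)X_0+P_k$ has a bounded density. This gives $\tau=1$ and the first alternative. For bounded innovations $|P_k'|\le C\rho^k$, so $\phi_k=O(\rho^k)$ and (P) is available.

For $X_k=a^kX_0\bmod1$, counting preimages gives $\mathbb P(X_0\in I,X_k\in I)\le b(b+a^{-k})$ when $|I|\le b$. For $I=(0,b]$ this probability is at least $ba^{-k}$. Hence $v_1(b)/b\to(a+1)/(a-1)$. Here $\Lambda=ct$. By (3.17), whose proof did not use (1.5), and Lemma 3.1(iii) and (iv),

$$\frac{\lambda^2(b,0)}{2bt}\to c,\qquad\frac{\lambda^2(b,t)}{2bt}\to\max\Big\{1+c,\frac{a+1}{a-1}\Big\}.$$

Theorem 2.1 now gives (2.7). □

*Proof of Theorem 2.4.* **(a) and (b).** The gap chain is a function of the innovations since its last choice from all of $[0,1]$. It is therefore causal, and both $\theta_m$ and $\phi_m$ can be taken at most $p^m$. For $I\subset[0,1]$ put $w(I)=\sum_G|I\cap G|^2/|G|$, summing over the gaps. Then $w(I)\le|I|$, and $\gamma_k(I,I)=p^k(w(I)-|I|^2)$ for $k\ge1$. Thus

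$$\sigma^2(I)=|I|+\frac{2p}{1-p}\,w(I)+O(|I|^2).$$

Let $d=\log2/\log\varrho^{-1}$. Suppose that $|I|\le b$ and $\sigma^2(I)\ge(1+\eta)b$. Then $|I|\ge w(I)\ge c\eta b$. So $I$ either meets $\mathcal K_\varrho$ or lies in a gap of length $O(b/\eta)$. The $O(b/\eta)$-neighborhood of $\mathcal K_\varrho$ has measure $O_\eta(b^{1-d})$, whence $N(b,1+\eta)=O_\eta(b^{-d})$. Therefore

$$1-o(1)\le\kappa(b)\le\max\{1,\ d\,v_1(b)/b\}+o(1).\tag{3.18}$$

An interval with both endpoints in $\mathcal K_\varrho$ has $w(I)=|I|$. Let $\varrho=1/3$ and $3^{-h-1}<b\le3^{-h}$. Since $\mathcal K_{1/3}-\mathcal K_{1/3}=[-1,1]$, each of the $2^h$ construction intervals of depth $h$ contains such an interval of length $b$. Hence $\kappa(b)\to\max\{1,d(1+p)/(1-p)\}$, and (a) follows from Theorem 2.2(ii).

Let $\varrho=1/10$ and $p=9/10$. Using the construction intervals themselves, we get $\kappa(b)\to19d$ along $b=10^{-h}$. If $b=10^{-h}/2$, the construction intervals of depth $h+1$ have length $b/5$ and are at least $8b/5$ apart. Then $w(I)\le b/5+5b/8<5b/6$ for $|I|\le b$, and (3.18) gives $\kappa(b)\le16d+o(1)$. Both sequences of bandwidths occur among the $n^{-1/2}$. This proves (b).

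**(c).** Let $H\ge44$ be a multiple of four, and let the $\varepsilon_i$ be iid Bernoulli with mean $1/H$. Put $Q=8H^2$ and

$$B_k=\sum_{l=0}^{H-1}(H+l)\varepsilon_{k-l},\qquad Y_k=\sum_{i\ge1}Q^{-i}(B_{k-iH}-B_k).$$

This is a causal linear process with a rational transfer function. For $k\ne0$, the series for $Y_k-Y_0$ has infinitely many nonzero coefficients. By Lévy's theorem on sums of independent discrete variables it has no atoms, so there are no ties.

The digits $d_i=B_{-iH}-B_0$ satisfy $|d_i|<Q/4$, so the values of $Y_0$ are ordered lexicographically by their digits. The variables $B_{-iH}$, $i\ge0$, are iid. If $\mu<1$ is their largest atom, prescribing $h$ digits confines $Y_0$ to an interval of probability at most $\mu^h$. Hence $F_Y$ is continuous and $X_k=F_Y(Y_k)$ has geometric $\theta_m$.

Write $q=1-1/H$ and $\pi=q^{H-1}/H$. Each value $H+l$, $0\le l<H$, of $B_0$ has probability $\pi$, and corresponds to a single one at lag $l$. Among the $i$-subsets of the weights, at most $\binom H{i-1}/i$ have a given sum. So any other positive value has probability at most

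$$\sum_{i\ge2}\frac1i\binom H{i-1}H^{-i}q^{H-i}\le\pi\sum_{i\ge2}\frac{q^{1-i}}{i!}\le\pi.$$

Given small $b$, choose $h$ with $\pi^h\le b<\pi^{h-1}$, and let $e_*=\min\{H/4,\lfloor b/\pi^h\rfloor\}$. Since $H\pi\ge1/3$, we have $b/12\le e_*\pi^h\le b$. Prescribe $d_1=1$, prescribe any values of $d_2,\ldots,d_{h-1}$ in $[0,H/4)$, and require $0\le d_h<e_*$. This defines $(H/4)^{h-2}\ge b^{-1/2+o(1)}$ disjoint intervals $I$ for $X_0$.

The condition $d_1=1$ forces $B_0>0$. Thus $B_{-H},\ldots,B_{-hH}$ are all positive on $\{X_0\in I\}$. Conditioning on $B_0$ gives $|I|\le e_*\pi^h\le b$.

Suppose in addition that $H\le B_0<5H/4$ and $\varepsilon_1=\cdots=\varepsilon_{H/2}=0$. Together with $X_0\in I$, this has probability

$$(H\pi/4)\,e_*\pi^h\,q^{H/2}\ge b/288.$$

On this event each of $B_0,B_{-H},\ldots,B_{-hH}$ contains a single one, at a lag below $H/2$. For $0\le k\le H/2$, a shift by $k$ raises all of them by $k$. The first $h$ digits are unchanged, so $X_k\in I$. Therefore $\nu(I,I)\ge Hb/288$. By (3.1) and (3.16), $\liminf D_n\ge H/600$, and $H$ is arbitrarily large.

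**(d).** Let the $\varepsilon_i$ be iid uniform, and put

$$Y_k=\min\{\varepsilon_{k-i}:i\ge0,\ \varepsilon_{k-i}\le2^{-i}\},\qquad X_k=F_Y(Y_k).$$

Then $F_Y$ is continuous. The terms with $i>m$ matter with probability at most $2^{-m}$, so $\theta_m$ is geometric.

Let $h=\lfloor\frac12\log_2b^{-1}\rfloor\le r$, and let $J\subset(2^{-h-1},2^{-h}]$ have length $b/(h+1)$. Then $\mathbb P(Y_0\in J)\le b$.

For $0\le k\le h$ and $k-h\le i\le0$, consider the event that $\varepsilon_i\in J$ and that $\varepsilon_l>\min(2^{-h},2^l)$ for every other $l\le k$. For fixed $k$ these events are disjoint. Each has probability at least $|J|/2$ when $b$ is small, and each implies $Y_0=Y_k\in J$. Thus $I=F_Y(J)$ satisfies

$$\nu(I,I)\ge\sum_{|k|\le h}(h+1-|k|)|J|/2=(h+1)b/2.$$

There are at least $b^{-1/2}$ disjoint intervals of this kind, so $\lambda^2(b,0)\ge cb\Lambda^2$. By Lemma 3.1(iv) and (1.5), $\overline\lambda^2\le Cb\Lambda^2$. Theorem 2.1 completes the proof. □

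## 4. Conclusion and open problems

For iid uniform variables, $\underline\lambda_n^2\sim2b_n\log b_n^{-1}$ and $\overline\lambda_n^2\sim2b_n(\log b_n^{-1}+\log\log n)$. Theorem 2.1 thus contains Stute's law [15]. It also contains the result of Mason, Shorack and Wellner [13] for $b_n=(\log n)^{-c}$, in which the two limits in (2.7) are $c$ and $1+c$.

For the doubling map the upper limit is $\max(1+c,3)$, so the neighborhood of the fixed point takes over when $c<2$. Clustering at periodic points is familiar from return time statistics [10], and the factor $(a+1)/(a-1)$ appears in Fukuyama's law for discrepancies [9]. The expression $\sup_j\sqrt{v_j\log(j+1)}$ is known to describe, up to constant factors, the expected maximum absolute value of independent Gaussian variables with ordered variances $v_j$; see [16]. Theorem 2.1 gives an exact version for dependent empirical processes.

Our assumptions do not include all the processes in [19], where the dependence may decay more slowly. The gap chain, which shows that the limit can fail to exist, does not have the bounded conditional density assumed there.

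We have not tried to optimize the exponent 9 in (P). We have also not treated the Erdős–Rényi range $nb_n\asymp\log n$, where we expect the whole distribution of cluster sizes to replace the variance. It would be interesting to find the functional form of (2.4), extending the laws of Deheuvels and Mason [8] to clustered data.

Finally, Corollary 2.3(b) and Theorem 2.4(c) leave a concrete question. Does $D_n\to\|f\|_\infty$ hold, on the original scale, for every ARMA process with discrete innovations and a bounded marginal density?

## References

[1] Berkes, I., Hörmann, S. and Schauer, J. (2009). Asymptotic results for the empirical process of stationary sequences. *Stochastic Process. Appl.* **119** 1298–1324.

[2] Biggins, J. D. (1976). The first- and last-birth problems for a multitype age-dependent branching process. *Adv. in Appl. Probab.* **8** 446–459.

[3] Borovkova, S., Burton, R. and Dehling, H. (2001). Limit theorems for functionals of mixing processes with applications to U-statistics and dimension estimation. *Trans. Amer. Math. Soc.* **353** 4261–4318.

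[4] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[5] Bowen, R. (1975). *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms*. Lecture Notes in Math. **470**. Springer.

[6] Dedecker, J., Merlevède, F. and Rio, E. (2013). Strong approximation results for the empirical process of stationary sequences. *Ann. Probab.* **41** 3658–3696.

[7] Dedecker, J. and Prieur, C. (2005). New dependence coefficients. Examples and applications to statistics. *Probab. Theory Related Fields* **132** 203–236.

[8] Deheuvels, P. and Mason, D. M. (1992). Functional laws of the iterated logarithm for the increments of empirical and quantile processes. *Ann. Probab.* **20** 1248–1287.

[9] Fukuyama, K. (2008). The law of the iterated logarithm for discrepancies of $\{\theta^nx\}$. *Acta Math. Hungar.* **118** 155–170.

[10] Haydn, N. and Vaienti, S. (2009). The compound Poisson distribution and return times in dynamical systems. *Probab. Theory Related Fields* **144** 517–542.

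[11] Kulik, R. (2007). Bahadur–Kiefer theory for sample quantiles of weakly dependent linear processes. *Bernoulli* **13** 1071–1090.

[12] Liu, W. and Wu, W. B. (2010). Simultaneous nonparametric inference of time series. *Ann. Statist.* **38** 2388–2421.

[13] Mason, D. M., Shorack, G. R. and Wellner, J. A. (1983). Strong limit theorems for oscillation moduli of the uniform empirical process. *Z. Wahrsch. Verw. Gebiete* **65** 83–97.

[14] Sköld, M. and Roberts, G. O. (2003). Density estimation for the Metropolis–Hastings algorithm. *Scand. J. Statist.* **30** 699–718.

[15] Stute, W. (1982). The oscillation behavior of empirical processes. *Ann. Probab.* **10** 86–107.

[16] van Handel, R. (2017). On the spectral norm of Gaussian random matrices. *Trans. Amer. Math. Soc.* **369** 8161–8178.

[17] Wu, W. B. (2004). Empirical processes of dependent random variables. arXiv:math/0412267.

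[18] Wu, W. B. (2005). Nonlinear system theory: another look at dependence. *Proc. Natl. Acad. Sci. USA* **102** 14150–14154.

[19] Wu, W. B. (2006). Oscillations of empirical distribution functions under dependence. In *High Dimensional Probability*, IMS Lecture Notes Monogr. Ser. **51** 53–61. arXiv:math/0612692.

[20] Wu, W. B. and Shao, X. (2004). Limit theorems for iterated random functions. *J. Appl. Probab.* **41** 425–436.
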